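# Adaptive Regulation of Linear-Quadratic Systems with Imperfect Observations and Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of a linear system is measured with noise and the disturbances are not Gaussian, the policy that minimizes a quadratic cost is in general nonlinear, and depends on the entire noise distributions. Available regret bounds avoid this difficulty by assuming Gaussian noise, or by competing only with linear policies.

This work shows that regret of order $T^{1/2}$, up to logarithmic factors, is attainable against the best of *all* policies when the dynamics, the process noise density, and the sensor noise density are all unknown. A stabilizing controller is given, and the dynamics satisfy a rank condition that is unnecessary for single-output systems. The densities need only sub-Weibull tails and Sobolev smoothness of some order $\beta>0$. The exponent $1/2$ is optimal, and depends neither on $\beta$ nor on the dimension. At $\beta=0$ the minimax regret is linear. The proof uses a Fourier-analytic regularity lemma to show that the outputs depend on the two densities only through a short description.

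## I. Introduction

We study adaptive control of Linear-Quadratic (LQ) systems whose state is measured by noisy sensors. Starting from $x(0)=w(0)$, the state, the output, and the cost are

$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\tag{1}$$
$$y(t)=H_0x(t)+v(t),\tag{2}$$
$$c_t=y(t)'Qy(t)+u(t)'Ru(t).\tag{3}$$

Here $x(t)\in\mathbb R^p$, $u(t)\in\mathbb R^r$, and $y(t)\in\mathbb R^d$. The noise vectors are independent and have mean zero. Each $w(t)$ has density $f_0$, and each $v(t)$ has density $g_0$. The positive definite matrices $Q,R$ are known. The parameter $\theta_0=(A_0,B_0,H_0)$ and both densities are *unknown*.

When the state is observed perfectly, regret of order $T^{1/2}$ is attainable up to logarithmic factors [1], [2], and is unavoidable in general [3], [4]. Faradonbeh, Tewari, and Michailidis [1] treat stabilizable systems with general heavy-tailed noise, and compare the adaptive policy with all admissible policies. They ask for an extension to imperfect observations. Subsequent work provides such extensions under one of two restrictions.

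1. *The noise is Gaussian.* The optimal policy is then linear and has finitely many parameters. Upper bounds, lower bounds, and a classification of minimax rates are known [5]–[8].
2. *The competing policies are linear.* Very general noise can then be handled [9], [10]. Online filtering is likewise analyzed relative to linear filters [11].

These restrictions matter. For every system with a nonzero optimal gain, there are bounded noise densities under which all linear policies have linear regret (Remark 2). Learning a nonlinear Bayes rule is the subject of empirical Bayes theory, where fast rates are typically obtained from Gaussian observation noise [12], [13]. In (1)–(2), neither noise has a known or smooth component.

This work removes both restrictions. Theorem 2 establishes regret $\widetilde{\mathcal O}(T^{1/2})$ against the optimal nonlinear policy whenever $H_0A_0$ has full row rank. This covers every system with invertible $A_0$ and non-redundant sensors. The densities may be discontinuous or unbounded, and their smoothness $\beta>0$ may be arbitrarily small and unknown. Theorem 3 shows that the rate cannot be improved, and that the conclusion fails at $\beta=0$ or with a redundant sensor. To our knowledge, no regret rate against all admissible policies was previously available in this setting. The result is statistical: the policy is not computationally efficient, and the power of the logarithm depends on the dimension.

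The main difficulty is that the densities cannot be estimated at a useful rate. Even from direct samples of $w(t)$, the minimax squared error for $f_0$ is of order $T^{-2\beta/(2\beta+p)}$, which suggests nearly linear regret for small $\beta$. We instead replace $f_0,g_0$ by densities that can be described with $\widetilde{\mathcal O}(T^{1/2})$ bits. The replacements may be far from the truth, yet they predict the outputs almost equally well. The argument requires no forgetting property of the nonlinear filter.

Several tools come from earlier work. The energy increment in Lemma 4 is that of weak and arithmetic regularity lemmas [14]–[16]. Fourier descriptions are used to count sumsets in [17], and to obtain dimension-free approximation rates in [18]. Prediction without mixing is derived from compression in [19], and the Hellinger argument in Corollary 1 is standard [20]. Removing the effect of past inputs from the outputs follows [9]. Learning an optimal action from delayed information about future disturbances appears in [21].

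Section II formulates the problem and reduces it to prediction. Section III constructs a finite family of models, one of which predicts accurately. Section IV presents the policy and its regret bound, and Section V gives lower bounds. The lemmas are proved in the appendices.

The transpose of $A$ is $A'$, and $\|A\|$ is its operator norm. For vectors, $|x|$ is the Euclidean norm and $|x|_M^2=x'Mx$. For a density $f$, we write $\|f\|_n$ for its $L^n$ norm and $\varphi_f(\eta)=\int e^{i\eta'x}f(x)\,dx$. Causal convolution is $(G*a)(t)=\sum_{k=0}^tG_ka(t-k)$. A matrix is *stable* if its spectral radius is less than one.

## II. Problem Formulation

The tail condition is that of [1].

**Assumption 1 (Sub-Weibull tails).** There are $\alpha,b_1,b_2>0$ such that for all $s>0$,
$$\mathbb P(|w(t)|>s)+\mathbb P(|v(t)|>s)\le b_1\exp(-s^\alpha/b_2).$$

**Assumption 2 (Regularity).** There are $\beta>0$ and $b_3<\infty$ such that
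$$\int|\varphi_{f_0}(\eta)|^2(1+|\eta|)^{2\beta}d\eta+\int|\varphi_{g_0}(\xi)|^2(1+|\xi|)^{2\beta}d\xi\le b_3 .$$

Examples include Gaussian and Laplace laws, the uniform law on any convex body, and their finite mixtures. The coordinates of a noise vector may be dependent.

As in [1], we start from a stabilizing set. Let $z(t)$ stack $Q^{1/2}y(t)$ and $R^{1/2}u(t)$, so that $c_t=|z(t)|^2$.

**Assumption 3 (Stabilizing set).** The parameter $\theta_0$ lies in a known compact set $\Omega$. A controller
$$\zeta(t+1)=A_c\zeta(t)+B_cz(t),\qquad u(t)=H_c\zeta(t)+a(t),\qquad \zeta(0)=0,\tag{4}$$
with stable $A_c$ is known, and its closed-loop matrix is stable for every $\theta\in\Omega$.

This implies that each $\theta\in\Omega$ is stabilizable and detectable. Conversely, every stabilizable and detectable system has a neighborhood $\Omega$ on which an observer-based controller satisfies the assumption. Any policy can be expressed through the auxiliary input $a(t)$ in (4).

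Let $\mathcal F_t$ be generated by $y(0),\dots,y(t)$ and an independent random seed. A policy is *admissible* if $u(t)$ is $\mathcal F_t$-measurable and square integrable. It is *adaptive* if its rule does not depend on $\theta_0,f_0,g_0$. The horizon $T$ is known.

Subtracting the response to past inputs from $y$ gives the *free output*, that is, the output under $u\equiv0$. This operation is causally invertible. Hence neither $\mathcal F_t$ nor the error of $\hat x(t)=\mathbb E[x(t)\mid\mathcal F_t]$ depends on the policy.

For $\theta=(A,B,H)\in\Omega$, let $K\succeq0$ be the stabilizing solution of the Riccati equation
$$K=H'QH+A'KA-L'ML,\qquad M=R+B'KB,\qquad L=-M^{-1}B'KA.$$
It exists and is continuous in $\theta$, and $D=A+BL$ is stable [22]. For all $x,u$,
$$|Hx|_Q^2+|u|_R^2+|Ax+Bu|_K^2=|x|_K^2+|u-Lx|_M^2.\tag{5}$$
Quantities written without the argument $\theta$ are evaluated at $\theta_0$.

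**Definition 1 (Regret).** Let $\pi^\star$ be the policy $u(t)=L\hat x(t)$, and mark its signals by $\star$. Running both policies on the same noise, define
$$\mathcal R(T)=\sum_{t=0}^{T-1}\left(c_t-c_t^\star\right).$$

The following form of the separation principle [23] shows that no admissible policy improves on the expected total cost of $\pi^\star$ by more than a constant.

**Lemma 1 (Optimality).** There is a constant $C$, independent of $T$ and depending on the noise only through a bound on its second moments, such that every admissible policy satisfies
$$\mathbb E\mathcal R(T)+C\ \ge\ \frac12\sum_{t<T}\mathbb E|z(t)-z^\star(t)|^2\ \ge\ \frac1C\sum_{t<T}\mathbb E|u(t)-L\hat x(t)|_M^2 .$$

Since the state is never observed, we next express $\pi^\star$ through observable signals. Mark the signals under $a\equiv0$ by $\circ$, and let $G(\theta)$ be the closed-loop impulse response from $a$ to $z$. Then
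$$z=z^\circ+G*a,\qquad a=N*z,$$
where $N$ is the known filter obtained by solving (4) for $a$. Define
$$\Psi_0(\theta)=\begin{bmatrix}0\\R^{1/2}\end{bmatrix},\qquad \Psi_k(\theta)=\begin{bmatrix}Q^{1/2}H\\R^{1/2}L\end{bmatrix}D^{k-1}B\quad(k\ge1),$$
with all matrices evaluated at $\theta$. The sequences $G,N,\Psi$ decay exponentially, uniformly on $\Omega$. Finally, let $\mu(t)=L\hat x^\circ(t)-u^\circ(t)$.

**Lemma 2 (Reduction to prediction).** We have $a^\star=N*\Psi*\mu$, and every admissible policy satisfies $z-z^\star=\Psi*(u-L\hat x)$. Moreover,
$$\mu(t)=-M^{-1}\,\mathbb E\Big[\sum_{k\ge0}\Psi_k'z^\circ(t+k)\,\Big|\,\mathcal F_t\Big],\qquad \mathbb E\Big[\sum_{k\ge0}\Psi_k'z^\star(t+k)\,\Big|\,\mathcal F_t\Big]=0.\tag{6}$$
For all $n\ge1$, the signals $z^\circ,\mu,a^\star,x^\star,z^\star$ have $L^n$ norms at most $Cn^{1/\alpha}$, uniformly in time.

The matrices $A_0,B_0,H_0$ need not be identifiable. It will suffice to estimate $G$.

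**Lemma 3 (Lipschitz continuity).** For $\theta\in\Omega$, let $\varepsilon(\theta)=\sum_k\|G_k(\theta)-G_k\|$. Then $\varepsilon(\theta)\le C\|\theta-\theta_0\|$, and
$$\|M(\theta)^{-1}-M^{-1}\|+\sup_k\|\Psi_k(\theta)-\Psi_k\|\le C\varepsilon(\theta).$$

In Sections III and IV we assume $\operatorname{rank}H_0=d$, and set
$$\rho=\begin{cases}1/2,&\operatorname{rank}(H_0A_0)=d,\\ 2/3,&\text{otherwise},\end{cases}\qquad h=\lceil\log^2T\rceil,\qquad U=h^{1+1/\alpha}.$$
Projection onto the Euclidean ball of radius $U$ is denoted by $[\,\cdot\,]_U$.

The horizon is taken to be large. Positive constants $C,c$ may depend on $Q,R$, on the data in Assumptions 1–3, and on a lower bound for the $d$-th singular value of $H_0A_0$ (of $H_0$, if $\rho=2/3$). We write $X\lesssim Y$ for $X\le Ch^CY$. A quantity is *negligible* if it is $\mathcal O(T^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Markov's inequality with $n=h$ shows that w.o.p. all the signals in the last sentence of Lemma 2 are bounded by $U$ up to time $2T$.

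## III. Closed-Loop Prediction

We describe a density by recording its characteristic function on a few unit cubes. For $k\in\{p,d\}$, let $\mathcal C_k$ consist of the probability densities $f$ on $\mathbb R^k$ that are supported in the ball of radius $U$ and satisfy
$$\|f\|_2\le h,\qquad |\varphi_f(\eta)|\le1/T\quad\text{for }|\eta|\ge e^{2h}.$$
This set is closed and convex in $L^2$.

A *cube* is a set $n+[0,1]^k$ with $n\in\mathbb Z^k$. For $f\in\mathcal C_k$, consider $\delta\mapsto\varphi_f(n+\delta)$ on $[0,1]^k$. Its Taylor remainder of order $j$ is at most $(\sqrt kU)^j/j!$, which is below $1/(2T)$ for $j=\lceil CU\rceil$. Its Taylor coefficients are bounded by $e^{kU}$. Rounding them gives a fixed set $\mathcal P_k$ of polynomials, with $\log|\mathcal P_k|\lesssim1$, that approximates every such function uniformly within $1/T$.

**Definition 2 (Sketch).** A sketch $S$ is a finite list of pairs, each consisting of a cube that meets the ball of radius $e^{2h}$ and a polynomial in $\mathcal P_k$. A density $f\in\mathcal C_k$ *matches* $S$ if, on each listed cube, $\varphi_f(n+\cdot)$ is uniformly within $1/T$ of the listed polynomial. If some density matches $S$, we call $S$ *feasible*, and let $f_S$ be the matching density of least $L^2$ norm. Finally, $\tilde f_S$ is the mixture of $f_S$ with the uniform density on the ball of radius $U$, with weights $1-1/T$ and $1/T$.

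The minimizer exists and is unique, because the matching densities form a closed convex set. The number of possible pairs is at most some $E_T$ with $\log E_T\lesssim1$.

Let $\Omega_T\subset\Omega$ be an $e^{-2h}$-net with $\log|\Omega_T|\le Ch$. A *model* is a triple $\omega=(\theta,S_1,S_2)$, where $\theta\in\Omega_T$ and $S_1,S_2$ are feasible sketches in dimensions $p,d$, of lengths $n_1,n_2<T$. It represents the system with parameter $\theta$ and noise densities $\tilde f_{S_1},\tilde f_{S_2}$. Its weight is
$$\nu(\omega)=|\Omega_T|^{-1}\,T^{-2}\,E_T^{-n_1-n_2}.$$
The weights sum to at most one.

Fix a policy for which $|a(t)|\le U$ always. Let $P$ and $P_\omega$ be the densities of the data, meaning the seed and $y(0),\dots,y(T+h)$, under the true system and under $\omega$. They are taken with respect to the product of the law of the seed and Lebesgue measure.

**Theorem 1 (Short description).** There is a model $\omega=(\theta,S_1,S_2)$ with $\|\theta-\theta_0\|\le e^{-2h}$ and $\log(1/\nu(\omega))\lesssim T^\rho$, such that w.o.p. under the true system,
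$$\log(P/P_\omega)\lesssim T^\rho .$$

**Proof.** First we regularize the true system. Condition $w(t)$ on $|w(t)|\le U-1$, and add $e^{-h}$ times an independent vector with a fixed smooth density supported in the unit ball. Call the resulting density $f$, and obtain $g$ from $g_0$ in the same way.

By Assumption 2 and Plancherel's theorem, this smoothing moves $f_0$ by at most $Ce^{-h\min(\beta,1)}$ in $L^2$. Assumption 1 and the Cauchy–Schwarz inequality on the ball then show that $\|f-f_0\|_1$ is negligible. Also,
$$\|f\|_2\le C,\qquad \|f\|_\infty\le Ce^{ph},\qquad\|\nabla f\|_1\le Ce^h .$$
The last bound gives $|\varphi_f(\eta)|\le Ce^h/|\eta|$, so $f\in\mathcal C_p$. The corresponding statements hold for $g$.

Let $\theta=(A,B,H)\in\Omega_T$ be within $e^{-2h}$ of $\theta_0$. For large $T$, it inherits the rank condition of $\theta_0$. Let $P^{(0)}$ be the density of the data under $(\theta,f,g)$. With noise densities $f,g$, all states and inputs are bounded by $CU$. So changing $\theta_0$ to $\theta$ translates the conditional law of each new state or output by at most $CUe^{-2h}$. This changes that law by at most $CUe^{-h}$ in total variation. Summing over time, and including the change of the noise densities,
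$$\|P-P^{(0)}\|_1\ \text{ is negligible.}\tag{7}$$

The sketches are chosen by the following two results.

**Lemma 4 (Regularity).** Let $f\in\mathcal C_k$ and $1\le m\le T$, and let $Z\subset\mathbb R^k$ be covered by $n$ cubes. There is a feasible sketch $S$ of length $\lesssim n+m$ such that
$$\sup_{\mathbb R^k}|\varphi_f-\varphi_{\tilde f_S}|\le6m^{-1/2},\qquad \sup_Z|\varphi_f-\varphi_{\tilde f_S}|\le4/T.$$

A *window* is the vector $(y_1,y_2,y_3,x_4)$ generated from independent noises by
$$x_0=0,\qquad x_i=Ax_{i-1}+w_i,\qquad y_i=Hx_i+v_i .$$

**Lemma 5 (Replacement in a window).** Let $1\le m\le T$. There are feasible sketches $S_1,S_2$ of length $\lesssim m$ such that $\tilde f=\tilde f_{S_1}$ and $\tilde g=\tilde f_{S_2}$ have the following property. For $i\ne2$, give each $w_i$ either of the densities $f,\tilde f$, and each $v_i$ either of $g,\tilde g$. Let $q$ and $\tilde q$ be the densities of the window when $(w_2,v_2)$ has densities $(f,g)$ and $(\tilde f,\tilde g)$, respectively. Then
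$$\|q-\tilde q\|_1\lesssim\begin{cases}m^{-1},&\operatorname{rank}(HA)=d,\\ m^{-1/2},&\operatorname{rank}H=d.\end{cases}$$

Apply Lemma 5 with $m=\lceil T^\rho\rceil$, and let $\omega=(\theta,S_1,S_2)$. Then $\log(1/\nu(\omega))\lesssim T^\rho$, and in both cases $\|q-\tilde q\|_1\lesssim T^{\rho-1}$.

We pass from $P^{(0)}$ to $P_\omega$ in five steps. For $j=1,\dots,4$, obtain $P^{(j)}$ from $P^{(j-1)}$ by switching the densities of $(w(t),v(t))$ to $(\tilde f,\tilde g)$ at all times $1\le t\le T+h$ with $t\equiv j\pmod 4$. Switching at $t=0$ then gives $P^{(5)}=P_\omega$. Put $\ell_j=P^{(j-1)}/P^{(j)}$.

Because of the uniform components of $\tilde f,\tilde g$, we have $f(w)g(v)\le\Gamma\tilde f(w)\tilde g(v)$ for some $\Gamma\in[e,e^{Ch}]$. Hence $q\le\Gamma\tilde q$. Let $\gamma=1/\log\Gamma$. For $1\le s\le\Gamma$ we have $s^{1+\gamma}-s\le s^\gamma(s-1)\le e(s-1)$. Therefore
$$\int q\,(q/\tilde q)^\gamma\le1+e\|q-\tilde q\|_1.\tag{8}$$

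In step $j\le4$, attach to each switched time $t$ the window formed from $w(t-1),\dots,w(t+2)$ and $v(t-1),v(t),v(t+1)$. These windows are independent. The free output is a function of the windows and the remaining noises, whose laws do not change in this step. The data are in turn a fixed function of the free output and the seed. So (8) and the data processing inequality for the convex function $s^{1+\gamma}$ give
$$\int\ell_j^\gamma\,P^{(j-1)}\le e^\Lambda,\qquad\text{with } 1\le\Lambda\lesssim T^\rho.\tag{9}$$
This also holds for $j=5$, since $\ell_5\le\Gamma$.

By (9) and Hölder's inequality, $P^{(j-1)}(\mathcal E)\le e^\Lambda P^{(j)}(\mathcal E)^{\gamma/2}$ for every event $\mathcal E$. By Markov's inequality, $P^{(j-1)}(\log\ell_j>s)\le e^{\Lambda-\gamma s}$. Applying the first bound at most four times to the second,
$$P^{(0)}(\log\ell_j>s)\le\exp\big(5\Lambda-(\gamma/2)^5s\big).$$
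Take $s=(2/\gamma)^5(5\Lambda+h)$. Since $1/\gamma\le Ch$, we obtain $\log(P^{(0)}/P_\omega)\le5s\lesssim T^\rho$, w.o.p. under $P^{(0)}$. By (7), this also holds w.o.p. under $P$, as does $P\le2P^{(0)}$. ∎

We now turn each model into a forecaster of $\mu(t)$. In view of (6), define the target
$$\tau_\theta(t)=\Big[-M(\theta)^{-1}\sum_{k=0}^h\Psi_k(\theta)'\,\big(z-G(\theta)*a\big)(t+k)\Big]_U .$$
The current auxiliary input cancels in $z-G(\theta)*a$, so $\tau_\theta(t)$ is known once $y(t+h)$ is observed. By Lemma 3,
$$|\tau_\theta(t)-\tau_{\theta_0}(t)|\le C\varepsilon(\theta)\Big(U+\sum_{k\le h}|z^\circ(t+k)|\Big).\tag{10}$$
By Lemma 2, the truncation and the projection have negligible effect:
$$\mathbb E\big|\mathbb E[\tau_{\theta_0}(t)\mid\mathcal F_t]-\mu(t)\big|\ \text{ is negligible.}\tag{11}$$

For $\omega=(\theta,S_1,S_2)$, let
$$\mu_\omega(t)=\mathbb E_\omega[\tau_\theta(t)\mid\mathcal F_t],$$
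with value zero on histories that have zero density under $\omega$. Under $\omega$, the signal $z-G(\theta)*a$ is the trajectory with $a\equiv0$. Thus $\mu_\omega(t)$ is computed from the history and $\omega$ alone, without knowing future actions.

**Corollary 1 (Prediction bound).** For the model of Theorem 1, w.o.p.
$$\sum_{t<T}|\mu_\omega(t)-\mu(t)|^2\lesssim T^\rho .$$

**Proof.** Let $\delta_t$ be the total variation distance between the conditional laws of $y(t+1),\dots,y(t+h)$ given $\mathcal F_t$, under $P$ and under $P_\omega$. Their Hellinger affinity is at most $(1-\delta_t^2)^{1/2}\le e^{-\delta_t^2/2}$. For each residue class $I\subset\{0,\dots,T-1\}$ modulo $h$, successive conditioning gives
$$\mathbb E\Big[(P_\omega/P)^{1/2}\exp\Big(\tfrac12\sum_{t\in I}\delta_t^2\Big)\Big]\le1 .$$
So w.o.p. $\sum_{t\in I}\delta_t^2\le\log(P/P_\omega)+2h$ for every $I$. By Theorem 1, $\sum_{t<T}\delta_t^2\lesssim T^\rho$.

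Finally, $|\mu_\omega(t)-\mathbb E[\tau_\theta(t)\mid\mathcal F_t]|\le2U\delta_t$. Since $\varepsilon(\theta)\le Ce^{-2h}$, (10) and (11) show that $\mathbb E[\tau_\theta(t)\mid\mathcal F_t]-\mu(t)$ is negligible in $L^1$. ∎

## IV. Design of Adaptive Policy

The policy has two phases. The first estimates $G$. Its only purpose is to supply targets for scoring the models, and a filter for converting forecasts into inputs. The second phase averages the forecasts of all models according to their past scores.

Let $T_0=\lceil T^{1/2}\rceil$ and $T_1=T_0+h$. After the first phase, compute
$$\hat G_k=\frac1{T_0}\sum_{t<T_0}z(t+k)a(t)',\qquad \hat\theta\in\arg\min_{\theta\in\Omega_T}\sum_{k=0}^h\|G_k(\theta)-\hat G_k\|.\tag{12}$$
For $t\ge T_1$, use exponential weights [24], run separately on the residue classes modulo $h$ to accommodate the delay [25]:
$$\nu_t(\omega)=\nu(\omega)\exp\Big(-\frac1{8U^2}\sum_{\substack{T_1\le s<t\\ s\equiv t\ (\mathrm{mod}\ h)}}|\tau_{\hat\theta}(s)-\mu_\omega(s)|^2\Big),\qquad \hat\mu(t)=\frac{\sum_\omega\nu_t(\omega)\mu_\omega(t)}{\sum_\omega\nu_t(\omega)}.\tag{13}$$

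**Algorithm 1: Adaptive Regulation**

> **Inputs:** $T$, $\alpha$, $\Omega$, and the controller (4).
>
> 1. For $t<T_0$, draw $a(t)$ independently and uniformly from $\{-1,1\}^r$.
> 2. For $T_0\le t<T_1$, apply $a(t)=0$. Set $\hat\mu(t)=0$ for all $t<T_1$.
> 3. Compute $\hat\theta$ by (12).
> 4. For $T_1\le t<T$, observe $y(t)$, compute $\hat\mu(t)$ by (13), and apply
> $$a(t)=\big[(N*\Psi(\hat\theta)*\hat\mu)(t)\big]_U .$$

For the analysis, set $a(t)=0$ for $t\ge T$. The algorithm does not use $\beta$, $b_1$, $b_2$, $b_3$, or $\rho$. Note that $\hat\theta$ is never inserted into a nonlinear filter, since with rough densities the filter can be very sensitive to the dynamics. Each forecaster uses its own parameter from the much finer net $\Omega_T$.

**Theorem 2 (Regret bound).** Let Assumptions 1–3 hold, and let $\operatorname{rank}(H_0A_0)=d$. Then for every $k$, with probability at least $1-\mathcal O(T^{-k})$, Algorithm 1 satisfies
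$$\mathcal R(T)\le C\,T^{1/2}(\log T)^C .$$
The same bound holds for $\mathbb E\mathcal R(T)$. If only $\operatorname{rank}H_0=d$ is assumed, both statements hold with $T^{2/3}$ in place of $T^{1/2}$.

**Proof.** We use two auxiliary results.

**Lemma 6 (Identification).** W.o.p., $\varepsilon(\hat\theta)\lesssim T^{-1/4}$.

**Lemma 7 (Delayed martingales).** Let the real variables $X_t$ be $\mathcal F_{t+h}$-measurable. Suppose that, uniformly in $t<T$, their $L^h$ norms are $\lesssim1$ and $\mathbb E|\mathbb E[X_t\mid\mathcal F_t]|$ is negligible. Then w.o.p. $|\sum_{t<T}X_t|\lesssim T^{1/2}$.

Let $\omega$ be the model of Theorem 1. For $|\tau|\le U$, the function $x\mapsto\exp(-|\tau-x|^2/(8U^2))$ is concave on the ball of radius $U$. By Jensen's inequality, each update in (13) multiplies the total weight by at most $\exp(-|\tau_{\hat\theta}(t)-\hat\mu(t)|^2/(8U^2))$. Compare the total weight with that of $\omega$, and add over the $h$ classes. With sums over $T_1\le t<T$, this gives
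$$\sum\Big(|\tau_{\hat\theta}-\hat\mu|^2-|\tau_{\hat\theta}-\mu_\omega|^2\Big)\le8U^2h\log\frac1{\nu(\omega)}\lesssim T^\rho.\tag{14}$$

Put $\Delta=\hat\mu-\mu_\omega$. The left side of (14) equals $\sum|\Delta|^2-2(\mathbb Y_1+\mathbb Y_2+\mathbb Y_3)$, where
$$\mathbb Y_1=\sum(\tau_{\hat\theta}-\tau_{\theta_0})'\Delta,\qquad \mathbb Y_2=\sum(\tau_{\theta_0}-\mu)'\Delta,\qquad\mathbb Y_3=\sum(\mu-\mu_\omega)'\Delta .$$
The following hold w.o.p.

- By (10) and Lemma 6, $\sum|\tau_{\hat\theta}-\tau_{\theta_0}|^2\lesssim T^{1/2}$.
- Since $\Delta(t)$ is $\mathcal F_t$-measurable and bounded by $2U$, (11) and Lemma 7 give $|\mathbb Y_2|\lesssim T^{1/2}$.
- By Corollary 1, $\sum|\mu-\mu_\omega|^2\lesssim T^\rho$.

Applying $2x'\Delta\le4|x|^2+|\Delta|^2/4$ to $\mathbb Y_1$ and $\mathbb Y_3$ yields $\sum|\Delta|^2\lesssim T^\rho$. Use Corollary 1 again, and note that the first phase contributes at most $T_1U^2$. W.o.p. we get
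$$\sum_{t<T}|\hat\mu(t)-\mu(t)|^2\lesssim T^\rho.\tag{15}$$

Next, by Lemma 2,
$$N*\Psi(\hat\theta)*\hat\mu-a^\star=N*\Psi*(\hat\mu-\mu)+N*(\Psi(\hat\theta)-\Psi)*\hat\mu .$$
Lemmas 3 and 6, together with exponential decay beyond lag $h$, give $\sum_k\|\Psi_k(\hat\theta)-\Psi_k\|\lesssim T^{-1/4}$. W.o.p. $|a^\star(t)|\le U$, so the projection in Algorithm 1 does not increase the error. Hence (15) implies $\sum_{t<T}|a(t)-a^\star(t)|^2\lesssim T^\rho$. Since $z-z^\star=G*(a-a^\star)$, w.o.p.
$$\sum_{t<T}|z(t)-z^\star(t)|^2\lesssim T^\rho.\tag{16}$$

Finally, let $\iota=u-L\hat x$. By Lemma 2,
$$\mathcal R(T)=\sum_{t<T}|z(t)-z^\star(t)|^2+2\sum_{t<T}\iota(t)'\sum_{k<T-t}\Psi_k'z^\star(t+k).$$
The signal $\iota=(u-u^\star)-L(x-x^\star)$ is adapted and is a stable filter of $a-a^\star$, so its $L^{2h}$ norm is $\lesssim1$. Replacing the inner sum by the sum over $k\le h$ changes the total by $\lesssim1$, w.o.p. By (6) and Lemma 7, the resulting double sum is $\lesssim T^{1/2}$ in magnitude. Together with (16), this proves the high probability bound. The bound in expectation follows by Cauchy–Schwarz, since $\mathbb E\mathcal R(T)^2\lesssim T^2$. ∎

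**Remark 1 (Single output).** For $d=1$, no rank condition is needed after a small addition to the algorithm. If the condition fails, then $H_0A_0=0$. Detectability forces $A_0$ to be stable, so $K=H_0'QH_0$, $L=0$, and $\mu=-u^\circ$. For each $\theta\in\Omega_T$, add a forecaster that reads $u^\circ(t)$ from $z-G(\theta)*a$ and returns $[-u^\circ(t)]_U$. Give it weight $1/(2|\Omega_T|)$, and halve the other weights. One of the new forecasters then satisfies the conclusion of Corollary 1 with negligible error, and the proof above applies with $\rho=1/2$.

## V. Lower Bounds

The next result concerns the rate, the regularity assumption, and the rank of $H_0$, in this order. Let $\phi$ denote the standard Gaussian density in any dimension.

**Theorem 3 (Lower bounds).** The following hold for all large $T$ and every adaptive policy.

(i) There is a fixed set $\Omega$ of scalar systems with $HA\ne0$ such that, with known standard Gaussian noise, $\sup_{\theta_0\in\Omega}\mathbb E\mathcal R(T)\ge cT^{1/2}$.

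(ii) Let $\theta_0$ be any known stabilizable and detectable system with $L\neq0$. Then $\mathbb E\mathcal R(T)\ge cT$ for some even densities $f_0,g_0\le C\phi$. Such densities satisfy Assumption 1, and Assumption 2 with $\beta=0$, with fixed constants.

(iii) Let $0<\beta<1/6$. For a known system with $p=1$ and $d=2$, we have $\mathbb E\mathcal R(T)\ge cT^{1-6\beta}$ for some densities that satisfy Assumptions 1 and 2 with fixed constants.

**Proof.** (i) We adapt the two-point construction of [4]. Take $A=1/2$, $H=Q=R=1$, and $B\in[-1,1]$. Consider $B=\pm\epsilon$, with $\epsilon=\kappa_0T^{-1/4}$. Then $L=\mp l$, where $c\epsilon\le l\le C\epsilon$. Suppose that $\mathbb E\mathcal R(T)\le\kappa_1\epsilon^2T$ for both signs, where $0<\kappa_1\le1$. By Lemma 1,
$$\sum_{t<T}\mathbb E|z-z^\star|^2\le3\kappa_1\epsilon^2T,\qquad\text{and so}\qquad\sum_{t<T}\mathbb Eu(t)^2\le C\epsilon^2T.$$
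Even if the states are revealed, the Kullback–Leibler divergence between the two laws is $2\epsilon^2\sum\mathbb Eu(t)^2\le C\kappa_0^4$. Fix $\kappa_0$ so that their total variation distance is at most $1/4$.

Let $V=(lT)^{-1}\sum_{t<T}u(t)y(t)$. By Cauchy–Schwarz, $\mathbb E|V-V^\star|\le C\sqrt{\kappa_1}$. The optimal state differs from the free state by $\mathcal O(\epsilon^2)$ in $L^2$. For the free Gaussian system, covariances decay exponentially and $\mathbb E\hat x(t)y(t)=\mathbb Ex(t)^2\to4/3$. Hence $V^\star\to\mp4/3$ in probability. For small $\kappa_1$, the sign of $V$ identifies $B$ with probability at least $3/4$ under both laws. This is a contradiction.

For the other two parts, Lemma 1 reduces the claim to a lower bound on
$$\sum_{t<T}\Big(\mathbb E|u(t)-Lx(t)|_M^2-\mathbb E|L(x(t)-\hat x(t))|_M^2\Big).\tag{17}$$
Let $\bar x(t)$ be the Kalman filter designed for standard Gaussian noise. Under that noise, put $J_t=\mathbb E|L(x(t)-\bar x(t))|_M^2$. Every policy then has $\mathbb E|u(t)-Lx(t)|_M^2\ge J_t$.

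(ii) Since $L\ne0$, we have $H_0\ne0$. Choose $\xi$ with $\eta_0=H_0'\xi\ne0$. Let $\chi_0=1,\chi_1,\dots,\chi_p$ be the coefficients of the characteristic polynomial of $A_0$. Set all signals to zero at negative times. By the Cayley–Hamilton theorem, there are vectors $\eta_1,\dots,\eta_{p-1}$ such that the free output satisfies
$$\sum_{i=0}^p\chi_i\xi'y(t-i)=\sum_{j=0}^{p-1}\eta_j'w(t-j)+\sum_{i=0}^p\chi_i\xi'v(t-i).\tag{18}$$

Let $\mathrm{tri}$ be the even, 1-periodic triangle function supported within $1/(20p+10)$ of the integers. Its Fourier coefficients are nonnegative and summable. Therefore
$$\psi_1(w)\propto\prod_{j}\mathrm{tri}(\eta_j'w),\qquad\psi_2(v)\propto\prod_i\mathrm{tri}(\chi_i\xi'v)$$
are absolutely convergent sums of complex exponentials with positive constant terms. Normalize these constant terms to one. Choose $x_*$ with $\eta_0'x_*=1/4$. Put $s(w)=\operatorname{sign}(\kappa'w)$, for a unit vector $\kappa$ chosen below. For $\lambda>0$, define the even densities
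$$f_\lambda(w)\propto\phi(w)\,\psi_1\big(\lambda w-s(w)x_*\big),\qquad g_\lambda(v)\propto\phi(v)\,\psi_2(\lambda v).$$
By the Riemann–Lebesgue lemma, the normalizing constants tend to one as $\lambda\to\infty$. So $f_\lambda,g_\lambda\le C\phi$ for large $\lambda$.

Modulo one, $\lambda$ times (18) lies within $1/10$ of $\sum_js(w(t-j))\,\eta_j'x_*$. The term with $j=0$ is $\pm1/4$. By induction on $t$, the sign $s(w(t))$ is therefore $\mathcal F_t$-measurable.

Under standard Gaussian noise, let $\Pi_t$ be the Kalman prediction covariance, and define
$$k_t=\mathbb E\big[L(x(t)-\bar x(t))\,s(w(t))\big]=\sqrt{2/\pi}\;L(I+\Pi_tH_0'H_0)^{-1}\kappa .$$
Since $\Pi_t$ converges and $L\ne0$, we can choose $\kappa$ so that $k_t$ has a nonzero limit. Under $(f_\lambda,g_\lambda)$, compare $L\hat x(t)$ with the estimator $L\bar x(t)+k_ts(w(t))$. By the Riemann–Lebesgue lemma, the relevant second moments tend to their Gaussian values. Hence
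$$\limsup_{\lambda\to\infty}\ \mathbb E|L(x(t)-\hat x(t))|_M^2\le J_t-|k_t|_M^2 .$$

Now draw $\lambda$ uniformly from $[n,2n]$, and expand the joint density of the noises up to time $T$ in exponentials. At almost every point, each nonconstant term averages to zero as $n\to\infty$. So the averaged density converges almost everywhere to the standard Gaussian density. By Fatou's lemma, the average of $\mathbb E|u(t)-Lx(t)|_M^2$ has lower limit at least $J_t$. Thus the average of (17) has lower limit at least $\sum_{t<T}|k_t|_M^2\ge cT$.

(iii) Take $A_0=1/2$, $B_0=1$, $H_0=(1,0)'$, and $f_0=\phi$. Let $\sigma$ be an odd function with independent random signs on the first $\lceil T^{3-6\beta}\rceil$ intervals of length $T^{-3}$ to the right of zero, and equal to zero beyond them. Put
$$g_0(v)=\phi(v)\big(1+\operatorname{sign}(v_1)\,\sigma(v_2)\big).$$
We have $\|(\phi\sigma)(\cdot+\delta)-\phi\sigma\|_2^2\le CT^{-6\beta}\min(1,T^3|\delta|)$. Integrating against $|\delta|^{-1-2\beta}$ bounds the Sobolev norm of $\phi\sigma$ by a constant. The other factor, $\phi\cdot\operatorname{sign}$, has finite Sobolev norm because $\beta<1/2$. Hence Assumption 2 holds uniformly.

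Consider the event that no two of $|v_2(0)|,\dots,|v_2(T-1)|$ fall in the same interval. On this event, the joint noise density averaged over $\sigma$ is standard Gaussian. Under Gaussian noise, the event has probability at least $1-1/T$ and is independent of $(w,v_1)$. So the average of $\mathbb E|u(t)-Lx(t)|_M^2$ is at least $(1-1/T)J_t$.

For each $\sigma$, the pair $(w,v_1)$ is standard Gaussian, and $\sigma(v_2(t))$ is $\mathcal F_t$-measurable. The Kalman gain is at least $1/2$, so the covariance of $\sigma(v_2(t))$ with $x(t)-\bar x(t)$ is at least $c\,\mathbb E\sigma(v_2)^2$ in magnitude. Regressing on $\sigma(v_2(t))$ gives
$$\mathbb E|L(x(t)-\hat x(t))|_M^2\le J_t-c\,\mathbb E\sigma(v_2)^2\le J_t-cT^{-6\beta}.$$
Thus the average of (17) is at least $cT^{1-6\beta}-C$. ∎

**Remark 2 (Linear policies).** For a fixed large $\lambda$, the densities in (ii) satisfy Assumption 2 for every $\beta<1/2$. Their covariances are close to the identity. So $L$ times the error of their best linear filter remains correlated with the observable sign $s(w(t))$. By (17), every linear policy has regret at least $cT$ for this fixed noise law, even if it knows the system.

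## VI. Conclusion

We established regret $\widetilde{\mathcal O}(T^{1/2})$ against all admissible policies for LQ systems with imperfect observations and unknown noise densities. When $H_0A_0$ has full row rank and $L\ne0$, the dependence on smoothness is abrupt: every $\beta>0$ permits the exponent $1/2$, while $\beta=0$ forces the exponent one.

One case is not settled. For multi-output systems with $\operatorname{rank}(H_0A_0)<\operatorname{rank}H_0=d$, we prove only the exponent $2/3$. It is also open whether a polynomial-time policy can achieve the bound of Theorem 2.

## Appendix A: Proofs in Sections II, III

**Proof of Lemma 2.** A noise-free trajectory that starts at rest and obeys $u=Lx+\iota$ has $z=\Psi*\iota$. The difference between the trajectories of two policies is noise-free and starts at rest. Its state equals the difference of the two estimates $\hat x$. Comparing $\pi^\star$ with $a\equiv0$ gives $\iota=\mu$. Comparing an arbitrary policy with $\pi^\star$ gives $\iota=u-L\hat x$. Hence $z^\star=z^\circ+\Psi*\mu$ and $z-z^\star=\Psi*(u-L\hat x)$. Since $N*z^\circ=0$, we get $a^\star=N*\Psi*\mu$.

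The noises have $L^n$ norms at most $Cn^{1/\alpha}$. Stable filters and conditional expectations preserve such bounds. This covers $x^\circ,z^\circ,\mu$, and then $a^\star,x^\star,z^\star$.

Polarizing (5) against pairs of the form $(x_1,Lx_1)$ gives, for all $x,u$,
$$H_0'QH_0x+L'Ru=Kx-D'K(A_0x+B_0u).$$
For either of the two policies in (6), put $\bar x_k=\mathbb E[x(t+k)\mid\mathcal F_t]$. For $k\ge1$,
$$\mathbb E[\Psi_k'z(t+k)\mid\mathcal F_t]=B_0'(D')^{k-1}\big(K\bar x_k-D'K\bar x_{k+1}\big).$$
These terms telescope to $B_0'K(A_0\hat x(t)+B_0u(t))$. Adding $\Psi_0'z(t)=Ru(t)$ gives $M(u(t)-L\hat x(t))$, which proves (6). ∎

**Proof of Lemma 1.** Mark differences from the optimal trajectory by a tilde. Let
$$\mathcal D=\sum_{t<T}\mathbb E|\tilde z(t)|^2,\qquad \mathcal D_1=\sum_{t<T}\mathbb E|u(t)-L\hat x(t)|_M^2 .$$
Take expectations in (5) and sum over time. The noise terms and the filtering errors are the same under both policies, so
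$$\mathbb E\mathcal R(T)=\mathcal D_1+\mathbb E|x^\star(T)|_K^2-\mathbb E|x(T)|_K^2 .$$
Applying (5) to the difference trajectory gives $\mathcal D_1=\mathcal D+\mathbb E|\tilde x(T)|_K^2$. Therefore
$$\mathbb E\mathcal R(T)=\mathcal D-2\,\mathbb E\,\tilde x(T)'Kx^\star(T).$$
Choose $F$ with $A_0-FH_0$ stable. From
$$\tilde x(t+1)=(A_0-FH_0)\tilde x(t)+F\tilde y(t)+B_0\tilde u(t)$$
we get $\mathbb E|\tilde x(T)|^2\le C\mathcal D$. Hence $\mathcal D_1\le C\mathcal D$. By the preceding proof, $\mathbb E|x^\star(T)|^2$ is bounded in terms of the second moments of the noise. So $\mathbb E\mathcal R(T)\ge\mathcal D-C\sqrt{\mathcal D}\ge\mathcal D/2-C$. ∎

**Proof of Lemma 3.** For the first claim, apply $X^k-Y^k=\sum_{j<k}X^j(X-Y)Y^{k-1-j}$ to the two closed-loop matrices, whose powers decay uniformly.

For the second, fix $\theta$ and $u_0\in\mathbb R^r$. Consider noise-free trajectories from rest that are driven by $a\in\ell^2$ with $a(0)=u_0$. Their states tend to zero. By (5),
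$$\|G(\theta)*a\|_{\ell^2}^2=\sum_t|u(t)-L(\theta)x(t)|_{M(\theta)}^2\ge|u_0|_{M(\theta)}^2 .$$
Equality holds exactly for the trajectory $\Psi(\theta)u_0$, which is produced by $a=N*\Psi(\theta)u_0$. Thus $M(\theta)=\sum_k\Psi_k(\theta)'\Psi_k(\theta)$, and
$$\Psi(\theta)u_0=\big(I-\mathcal T(\mathcal T^*\mathcal T)^{-1}\mathcal T^*\big)\,G(\theta)u_0,$$
where $\mathcal T$ is convolution with $G(\theta)$ on $\{a\in\ell^2:a(0)=0\}$.

Since $N*G(\theta)*a=a$, the operator $\mathcal T$ is bounded above and below, uniformly on $\Omega$. It differs from its value at $\theta_0$ by at most $\varepsilon(\theta)$ in norm. Hence $\|\Psi(\theta)-\Psi\|_{\ell^2}\le C\varepsilon(\theta)$. The bound for $M^{-1}$ follows because $M(\theta)\succeq R$. ∎

**Proof of Lemma 4.** Start with a sketch $S$, matched by $f$, that lists those of the $n$ cubes which meet the ball of radius $e^{2h}$. On the listed cubes, and outside that ball, $|\varphi_f-\varphi_{f_S}|\le2/T$. This remains true when further pairs matched by $f$ are appended.

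Suppose that $|\varphi_f(\eta)-\varphi_{f_S}(\eta)|>4m^{-1/2}$ for some $\eta$. Then $|\eta|<e^{2h}$. Append a cube containing $\eta$, with a polynomial matched by $f$, and call the new sketch $S^+$. Then
$$\|f_{S^+}-f_S\|_1\ge|\varphi_{f_{S^+}}(\eta)-\varphi_{f_S}(\eta)|\ge2m^{-1/2}.$$
The density $f_S$ has least norm in a convex set that contains $f_{S^+}$. Writing $V_U\lesssim1$ for the volume of the ball of radius $U$, we obtain
$$\|f_{S^+}\|_2^2\ge\|f_S\|_2^2+\|f_{S^+}-f_S\|_2^2\ge\|f_S\|_2^2+\frac4{mV_U}.$$
All squared norms are at most $h^2$, so the procedure stops after $\lesssim m$ steps. Passing from $f_S$ to $\tilde f_S$ changes the characteristic function by at most $2/T$. ∎

**Proof of Lemma 5.** We use two facts about a density $\psi$ on $\mathbb R^k$ that has $\|\psi\|_2\lesssim1$ and is supported in a ball of radius $\lesssim1$ about the origin.

(a) *The set $\{|\varphi_\psi|\ge m^{-1/2}\}$ is covered by $\lesssim m$ cubes.* Indeed, the Sobolev inequality on each cube and Plancherel's theorem give
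$$\sum_{\text{cubes }\mathcal Q}\sup_{\mathcal Q}|\varphi_\psi|^2\le C\sum_{|j|\le k}\|\partial^j\varphi_\psi\|_2^2\le C\int(1+|x|)^{2k}\psi(x)^2dx\lesssim1 .$$

(b) *If $E\in\mathbb R^{d\times k}$ has $d$-th singular value at least $c$, then $\sup_\eta\int|\varphi_\psi(\eta+E'\xi)|^2d\xi\lesssim1$.* Indeed, $\xi\mapsto\varphi_\psi(\eta+E'\xi)$ is the Fourier transform of the image of $e^{i\eta'x}\psi(x)\,dx$ under $E$. The density of this image is an integral over fibers of volume $\lesssim1$. By Cauchy–Schwarz, its $L^2$ norm is $\lesssim\|\psi\|_2$.

Define
$$Z_1=\big\{A'\eta+H'\xi:\ |\varphi_f(\eta)\varphi_g(\xi)|\ge m^{-1/2}\big\},$$
$$Z_2=\big\{(HH')^{-1}H(\bar\eta-A'\eta):\ |\varphi_f(\eta)\varphi_f(\bar\eta)|\ge m^{-1/2}\big\}.$$
Apply (a) to the product densities $f\otimes g$ and $f\otimes f$. The linear maps above have bounded norms, so $Z_1$ and $Z_2$ are covered by $\lesssim m$ cubes. Let $S_1,S_2$ be given by Lemma 4 for $(f,Z_1)$ and $(g,Z_2)$. Put $e_1=\varphi_{\tilde f}-\varphi_f$ and $e_2=\varphi_{\tilde g}-\varphi_g$. Then $|e_i|\le6m^{-1/2}$ everywhere, and $|e_i|\le4/m$ on $Z_i$.

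Let $f_i,g_i$ be the densities of $w_i,v_i$. The characteristic function of the window at $(\xi_1,\xi_2,\xi_3,\eta_4)$ is
$$\prod_{i=1}^4\varphi_{f_i}(\eta_i)\prod_{i=1}^3\varphi_{g_i}(\xi_i),\qquad\eta_i=A'\eta_{i+1}+H'\xi_i\quad(i=1,2,3).$$
Hence $\varphi_{\tilde q}-\varphi_q=\Phi_1\Phi_2$, where
$$\Phi_1=\varphi_{f_1}(\eta_1)\,\varphi_{g_1}(\xi_1)\,\varphi_{g_3}(\xi_3)\,\varphi_{f_4}(\eta_4),$$
$$\Phi_2=\varphi_{f_3}(\eta_3)\big[e_1(\eta_2)\varphi_g(\xi_2)+\varphi_f(\eta_2)e_2(\xi_2)+e_1(\eta_2)e_2(\xi_2)\big].$$

We bound $\Phi_2$ uniformly. Since $|\varphi_{f_3}|\le|\varphi_f|+6m^{-1/2}$,
$$|\Phi_2|\le|e_1(\eta_2)|\,|\varphi_f(\eta_3)\varphi_g(\xi_2)|+|e_2(\xi_2)|\,|\varphi_f(\eta_3)\varphi_f(\eta_2)|+C/m .$$
If $|\varphi_f(\eta_3)\varphi_g(\xi_2)|\ge m^{-1/2}$, then $\eta_2\in Z_1$, and the first term is at most $4/m$. Otherwise it is at most $6/m$. Likewise, if $|\varphi_f(\eta_3)\varphi_f(\eta_2)|\ge m^{-1/2}$, then $\xi_2\in Z_2$. So the second term is also at most $6/m$. Thus $\sup|\Phi_2|\le C/m$.

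Suppose that $\operatorname{rank}(HA)=d$. With the other variables fixed, $\eta_1$ equals $(HA)'\xi_2$ plus a constant. Integrate $|\Phi_1|^2$ first over $\xi_2$, using (b), and then over $\xi_1,\xi_3,\eta_4$, using Plancherel's theorem. This gives $\|\Phi_1\|_2\lesssim1$, and hence $\|q-\tilde q\|_2\lesssim1/m$.

If only $\operatorname{rank}H=d$, use instead
$$|\Phi_1\Phi_2|\le6m^{-1/2}\big(|\varphi_{\tilde g}(\xi_2)|+|\varphi_f(\eta_2)|\big)\,\big|\varphi_{g_1}(\xi_1)\varphi_{g_3}(\xi_3)\varphi_{f_4}(\eta_4)\big| .$$
Integrating in the same order, with $E=H$ in (b), gives $\|q-\tilde q\|_2\lesssim m^{-1/2}$.

In both cases $q$ and $\tilde q$ are supported in a ball of radius $CU$. Therefore $\|q-\tilde q\|_1\lesssim\|q-\tilde q\|_2$. ∎

## Appendix B: Proofs in Section IV

**Proof of Lemma 6.** Set $a(t)=0$ for $t<0$. For $k\le h$,
$$T_0(\hat G_k-G_k)=\sum_{t<T_0}z^\circ(t+k)a(t)'+\sum_{j<T_1}G_j\sum_{t<T_0}\big(a(t+k-j)a(t)'-\mathbf 1_{\{j=k\}}I\big).$$
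The trajectory $z^\circ$ is independent of these inputs and is bounded by $U$ w.o.p. Conditionally on it, Hoeffding's inequality shows that the first sum is $\lesssim T_0^{1/2}$ w.o.p. For each $j$, the inner sum in the second term has bounded martingale increments, when its terms are ordered by their later time index. By Azuma's inequality and a union bound, all these sums are $\lesssim T_0^{1/2}$ w.o.p.

Hence $\sum_{k\le h}\|\hat G_k-G_k\|\lesssim T^{-1/4}$. Compare $\hat\theta$ in (12) with the point of $\Omega_T$ nearest to $\theta_0$. By Lemma 3 and exponential decay, $\varepsilon(\hat\theta)$ is at most twice this sum plus a negligible term. ∎

**Proof of Lemma 7.** Let $b\lesssim1$ bound the $L^h$ norms, and put $\bar X_t=X_t\mathbf 1_{\{|X_t|\le eb\}}$. Then $\mathbb E|X_t-\bar X_t|\le be^{1-h}$, which is negligible. By Markov's inequality, both $\sum|X_t-\bar X_t|$ and $\sum|\mathbb E[\bar X_t\mid\mathcal F_t]|$ are at most one w.o.p. Along each residue class modulo $h$, the variables $\bar X_t-\mathbb E[\bar X_t\mid\mathcal F_t]$ are martingale differences bounded by $2eb$. Azuma's inequality bounds each of these $h$ sums by $Cb(Th)^{1/2}$ w.o.p. ∎
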